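# The Minimax Regret of Online One-Class Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a recommender that serves $N$ users of $K$ unknown types and receives only positive ratings, each reported with probability $p_{\mathrm f}$. For well-separated types, Heckel and Ramchandran obtained a cold start time of roughly $\log(N)/p_{\mathrm f}^2$ and argued that the factor $1/p_{\mathrm f}^2$ is necessary. We show that a cold start time of order $\log(K)/p_{\mathrm f}$ is achievable with no separation or balance assumption, even if no item is shown to a user twice. Suppose more generally that an item may be shown up to $B$ times, that the noise level and the fraction of likable items are fixed, and that $K$ is at least the squared logarithm of the number of items. We prove that the minimax number of non-likable recommendations per user in $T$ steps is, up to constant factors,

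$$\min\Big\{T,\ \frac{\log K}{p_{\mathrm f}}+\frac{KT}{N\min\{1,Bp_{\mathrm f}\}}\Big\}.$$

The lower bound persists when dislikes are reported too. The algorithm attaining this rate takes exponential time. For separated types we also give a polynomial-time version that improves the earlier guarantee.

## 1 Introduction

In many recommender systems the only signal is an occasional click or purchase. Silence may mean that the user dislikes the item, or that she did not look at it. Learning from such feedback is called one-class collaborative filtering (CF). We ask how many bad recommendations an online system must make, and how this number depends on the probability $p_{\mathrm f}$ that a user reports an item she likes.

Heckel and Ramchandran [7] posed this question for $N$ users of $K$ types and $M$ items. Each user finds at least a fraction $\nu$ of the items likable, and preferences have a noise margin $\Delta$. They assume that all types are large and are separated with a parameter $\gamma<1$. For $T\le\frac45\nu Mp_{\mathrm f}$, they bound the regret of their User-CF algorithm, meaning the expected number of non-likable recommendations per user, by a constant times

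$$\Big(\frac{\log(N/\delta)}{\nu p_{\mathrm f}^2(1-\gamma)^2}\Big)^{\frac1{1-\alpha}}+T^{1-\alpha}+\Big(\frac KN\,\frac{\log(M/\delta)}{\nu p_{\mathrm f}\Delta^2}+\delta\Big)T. \tag{1}$$

Here $\alpha$ and $\delta$ are tuning parameters. The last factor $1/\nu$ comes from the general statement in their supplement; their Theorem 1 absorbs it into a constant.

Our main result replaces (1) by

$$\frac{\log(2K)}{\nu p_{\mathrm f}\Delta^2}+\frac KN\,\frac{\log(e/\nu)}{\nu Bp_{\mathrm f}\Delta^2}\,T,$$

where $B\le1/p_{\mathrm f}$ is the number of times an item may be shown to the same user. The types may be arbitrarily similar and arbitrarily unbalanced, and the horizon is longer by a factor of at least $1/p_{\mathrm f}$. The cold start term is linear in $1/p_{\mathrm f}$ and independent of $N$ and $M$, already for $B=1$. For $B=\lfloor1/p_{\mathrm f}\rfloor$, the long-run fraction of bad recommendations does not grow as $p_{\mathrm f}\to0$.

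We complement this with a lower bound that determines the minimax regret. We also explain why the $1/p_{\mathrm f}^2$ lower bound stated in [7] does not hold.

**Related literature:** The model goes back to Bresler, Chen and Shah [3], who treat two-class feedback ($p_{\mathrm f}=1$) under an incoherence condition. Under a related condition, Huleihel, Pal and Shayevitz [9] obtain a cold start time of order $\log(N)/\Delta^4$. For uniformly random type preferences, Bresler and Karzand [4] prove regret $O(\log N+KT/N)$ with nearly matching lower bounds in the noiseless case, and extend the upper bound to noise. They add item structure in [10]. The user-based algorithms in these papers compare pairs of users and rely on distinct types being far apart. Our bound does not, and to our knowledge it is new even for $p_{\mathrm f}=1$.

Pasteris et al. [12] allow arbitrary types and adversarial arrivals. For noiseless two-class feedback they obtain regret $O(K+KM/N)$ per user, with no assumption on $\nu$. Ariu et al. [1] and Pal et al. [11] study a different regret, measured against the highest-rated items.

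We use several known ideas.

- Learning a matrix with $K$ distinct rows by weighing all candidate matrices goes back to Goldman, Rivest and Schapire [6], who reveal noiseless entries one at a time.
- Our forecasts neutralize two betting strategies, as in defensive forecasting [13]. The multiplicative update is that of [5], and unequal costs for the two kinds of error appear in apple tasting [8].
- Testing a forecast on a sample before training on it is progressive validation [2].
- Opening the catalog gradually is taken from [7].
- Our lower bound has the two sources of regret identified in [4], and one step is a covering argument in the style of Wyner [14].

The main new ingredient is a shortlist mechanism. It turns a sequential forecaster into simultaneous recommendations for all users, without ever identifying their types.

**Outline:** Section 2 gives the model, Section 3 the algorithm, and Section 4 the results. All proofs are in the supplementary material.

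## 2 Model and learning problem

**Model:** We use the model of [7]. Write $[n]=\{1,\dots,n\}$; logarithms are natural. User $u\in[N]$ has an unknown preference vector $\mathbf p_u\in[0,1]^M$ with $|p_{ui}-1/2|\ge\Delta>0$ for all $i$. Her likable set is $\mathcal L_u=\{i:p_{ui}>1/2\}$, and users with equal likable sets form a type. An *instance* is a collection of such vectors with at most $K$ types and $|\mathcal L_u|\ge\nu M\ge1$ for every $u$. Users of one type may have different preference vectors.

Hidden ratings $H_{ui}\sim\mathrm{Bernoulli}(p_{ui})$ are drawn once, independently. At each time $t=1,2,\dots$ the algorithm chooses items $i(u,t)$ for all users simultaneously. It then observes

$$R_{ut}=H_{u,i(u,t)}\,Z_{ut},$$

where the $Z_{ut}$ are independent $\mathrm{Bernoulli}(p_{\mathrm f})$ variables. If $R_{ut}=1$, the user has *rated* the item.

Fix a *cap* $B\in\{1,2,\dots,\infty\}$. An item is *available* to $u$ if she has not rated it and has been shown it fewer than $B$ times. Only available items may be recommended. If there are none, the step counts as a non-likable recommendation. The model of [7] has $B=\infty$, so an algorithm with any cap is admissible there. For $B=1$ it does not matter which variables would be redrawn on a repeated showing.

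Let $\mathcal T_u$ be the set of users of the same type as $u$. The guarantee (1) requires in addition that, for all $u$,

$$|\mathcal T_u|\ge\frac N{2K},\qquad \max_{v\notin\mathcal T_u}\langle\mathbf p_u,\mathbf p_v\rangle\le\gamma\min_{v\in\mathcal T_u}\langle\mathbf p_u,\mathbf p_v\rangle. \tag{2}$$

We assume (2) only in Theorem 3.

**Learning problem and reward:** As in [3, 7], $\mathrm{reward}(T)$ is the total number of likable recommendations in the first $T$ steps. We state our bounds for

$$\mathrm{regret}(T)=T-\frac{\mathbb E[\mathrm{reward}(T)]}N=\frac1N\sum_{u=1}^N\sum_{t=1}^T\mathbb P[i(u,t)\notin\mathcal L_u].$$

## 3 Shortlist-CF algorithm

Each user has a shortlist and is recommended a random entry of it. A forecaster shared by all users decides which entries to keep, and discarded entries are replaced by random items. Keeping a bad entry costs little, since it is reconsidered at the next step. Discarding a good entry costs about $1/\nu$ replacements, so the forecaster weighs this error more heavily.

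The inputs are $K,\nu,\Delta,p_{\mathrm f}$, a cap $B\le1/p_{\mathrm f}$, and a nonempty set $\Sigma\subseteq[K]^N$ of labelings of the users. By default $\Sigma=[K]^N$. The horizon is not an input. Set

$$\ell=\log\frac e\nu,\qquad \lambda=\frac\Delta6,\qquad \beta=\max\Big\{1,\frac B2\Big\},\qquad T_{\max}=\frac45\nu M\beta,$$

$$m_0=\frac{NBp_{\mathrm f}\Delta^2}{K\ell},\qquad m=\Big\lfloor\min\Big\{m_0,\frac{\nu M}{20}\Big\}\Big\rfloor,\qquad M_t=\min\Big\{M,\Big\lceil\frac{20m+5t/(4\beta)}\nu\Big\rceil\Big\}.$$

If $m=0$, our bounds are trivial and the algorithm may act arbitrarily. Otherwise each shortlist has $m$ slots, initially vacant. The algorithm draws a uniformly random permutation $\pi$ of the items. The *pool* $\mathcal P_t$ consists of the first $M_t$ items of $\pi$.

A *hypothesis* is a tuple $h=(\sigma,A_1,\dots,A_K)$ with $\sigma\in\Sigma$ and $A_k\subseteq[M]$. Write $h(u,i)=\mathbb 1\{i\in A_{\sigma(u)}\}$. The algorithm keeps two weight functions $w^+$ and $w^-$ on hypotheses, which look for likable and non-likable items respectively. They start as probability distributions $w_0^+$ and $w_0^-$. Under both, $\sigma$ is uniform on $\Sigma$ and each item joins each $A_k$ independently. The probability of joining is $\nu/2$ under $w_0^+$ and $1/2$ under $w_0^-$.

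At time $t$ the algorithm performs four steps.

**Refill step:** For each user, fill the vacant slots one at a time. Each new entry is uniform among the items of $\mathcal P_t$ that are available to her and not on her list. If there is no such item, the slot stays vacant. Call the resulting set of items $S_{ut}$.

**Recommendation step:** For each user, pick one of the $m$ slots independently and uniformly, and recommend its item. If the slot is vacant, recommend the available item of smallest index.

**Update step:** Process the users in the order $u=1,\dots,N$. For user $u$, use the current weights to compute, for every $i\in S_{ut}$,

$$a_i=\frac{\sum_hw^+(h)h(u,i)}{\sum_hw^+(h)},\qquad b_i=\frac{\sum_hw^-(h)h(u,i)}{\sum_hw^-(h)},\qquad x_{uti}=\frac{a_i}{a_i+\nu b_i}. \tag{3}$$

If her chosen slot was vacant, move to the next user. Otherwise let $i=i(u,t)$, let $j$ be the number of earlier showings of $i$ to $u$, and put

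$$Y_{ut}=R_{ut}-p_{\mathrm f}\frac{(1-p_{\mathrm f})^j}{1+(1-p_{\mathrm f})^j},$$

with $0^0=1$. Then update every $h$ by

$$\begin{aligned}w^+(h)&\leftarrow w^+(h)\big(1+\lambda(1-x_{uti})\,h(u,i)\,Y_{ut}\big),\\ w^-(h)&\leftarrow w^-(h)\big(1-\lambda\, x_{uti}\,h(u,i)\,Y_{ut}\big).\end{aligned} \tag{4}$$

The weights stay positive because $|Y_{ut}|\le1$ and $\lambda\le1/12$.

**Pruning step:** Keep each $i\in S_{ut}$ independently with probability $x_{uti}$. Also remove the recommended item if it is no longer available. A pruned item that is still available may be drawn again later.

**Example 1.** Let $\Sigma=\{\sigma\}$. Both weight functions remain products over pairs $(k,i)$, so it suffices to store two numbers $a,b$ per pair. Update (4) changes only the pair $(\sigma(u),i)$. It multiplies the odds $a/(1-a)$ by $1+\lambda(1-x)Y$ and the odds $b/(1-b)$ by $1-\lambda xY$. Initially $x=1/2$. A rating raises $x$ for all users with that label, and silence lowers it slightly.

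The forecasts $x_{uti}$ are computed before the slot choice and response of user $u$ are used. Her recommendation is therefore an unbiased test of the forecasts for her *entire* list. The forecasts affect only the next time step, so processing the users in sequence is compatible with serving them simultaneously.

## 4 Main result

Throughout, $c$ denotes a positive numerical constant that may change between statements.

**Theorem 1.** *Let $1\le B\le1/p_{\mathrm f}$. On every instance and for every $T\le T_{\max}$, Shortlist-CF satisfies*

$$\mathrm{regret}(T)\le\frac c{\nu p_{\mathrm f}\Delta^2}\Big(\log(2K)+\frac{KT}{NB}\log\frac e\nu\Big).$$

*Equivalently, with $T_{\mathrm{start}}=c\log(2K)/(\nu p_{\mathrm f}\Delta^2)$,*

$$\frac{\mathbb E[\mathrm{reward}(T)]}{NT}\ge1-\frac{T_{\mathrm{start}}}T-\frac KN\,\frac{c\log(e/\nu)}{\nu Bp_{\mathrm f}\Delta^2}.$$

The proof establishes two facts:

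a) The regret is controlled by the forecaster's errors on the shortlists.

b) These errors are controlled by the description length of the true types and their preferences on the pool.

Neither fact requires the types to be recoverable, which is why (2) is not needed.

### 4.1 The dependence on $p_{\mathrm f}$, $K$, $N$, $B$ and $T$ is optimal

By *extended feedback* we mean that the algorithm sees every $Z_{ut}$, and also sees $H_{u,i(u,t)}$ whenever $Z_{ut}=1$. Users then report dislikes as often as likes.

**Theorem 2.** *Let $\nu,\Delta\le1/4$, $2\le K\le N$, $1\le B\le\infty$ and $T\ge1$. Put*

$$D=\min\{1,\nu K\}+\log\Big(1+\frac{\nu\Delta^2K}{\log M}\Big).$$

*For every algorithm with cap $B$, even one with extended feedback, there is an instance on which*

$$\mathrm{regret}(T)\ge c\min\Big\{T,\ \frac D{\nu p_{\mathrm f}\Delta^2}+\frac{KT}{\nu N}\Big(1+\frac1{Bp_{\mathrm f}\Delta^2}\Big)\Big\}.$$

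If $K\ge(\log(M)/(\nu\Delta^2))^2$, then $D\ge\frac12\log K$. For $B\le1/p_{\mathrm f}$, Theorems 1 and 2 then agree in all parameters, except for the factor $\log(e/\nu)$ in the second term. We have not determined whether that factor is needed, nor the exact dependence of the second term on $\Delta$ when $B>1/p_{\mathrm f}$. For fixed $\nu$ and $\Delta$ there is no gap.

**Corollary 1.** *Fix $\nu,\Delta\in(0,1/4]$. Let $\log^2M\le K\le N$, $T\le\frac45\nu M$ and $1\le B\le\infty$. Up to factors depending only on $\nu$ and $\Delta$, the minimax regret is*

$$\min\Big\{T,\ \frac{\log K}{p_{\mathrm f}}+\frac{KT}{N\min\{1,Bp_{\mathrm f}\}}\Big\}.$$

For the upper bound, apply Theorem 1 with cap $\min\{B,\lfloor1/p_{\mathrm f}\rfloor\}$. For the lower bound, concavity gives $D\ge\log(1+\nu\Delta^2\sqrt K)\ge\frac12\nu\Delta^2\log K$.

Proposition 1 of [7] asserts that a cold start of order $1/p_{\mathrm f}^2$ is unavoidable. Its proof uses $K$ types that like disjoint blocks of $M/K$ items. For $K=4$, it claims $\mathrm{regret}(T)\ge T/2$ at $T=\lfloor1/(4p_{\mathrm f}^2)\rfloor$.

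This instance has $\nu=1/4$ and $\Delta=1/2$. If $N,M\ge2/p_{\mathrm f}^2$, Theorem 1 with $B=1$ gives $\mathrm{regret}(T)=O(p_{\mathrm f}T)$, so the claim fails for small $p_{\mathrm f}$. The argument in [7] needs a typical user to stay silent for order $1/p_{\mathrm f}^2$ steps, whereas random recommendations produce a rating after about $K/p_{\mathrm f}$ steps. The scale $1/p_{\mathrm f}^2$ is the waiting time until two given users rate the same item.

### 4.2 One versus two class CF

Theorem 1 uses only positive ratings, while Theorem 2 allows extended feedback. In the setting of Corollary 1, reporting dislikes at the same rate as likes therefore changes the minimax regret by at most a constant factor.

Moreover, a user gives at most $p_{\mathrm f}T_{\mathrm{start}}=c\log(2K)/(\nu\Delta^2)$ ratings in expectation during the cold start. This bound does not depend on $p_{\mathrm f}$. The extra factor $1/p_{\mathrm f}$ in the number of ratings found in [7] is thus not intrinsic to one-class feedback.

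### 4.3 A polynomial-time alternative

With $\Sigma=[K]^N$, evaluating (3) directly takes exponential time. We do not know whether the bound of Theorem 1 can be attained efficiently. Under (2), however, one can first compute a single labeling with the similarity statistic of [7], and then proceed as in Example 1.

**Theorem 3.** *Let $1\le B\le1/p_{\mathrm f}$, and suppose (2) holds for a known $\gamma\in[0,1)$. There is an algorithm with cap $B$, using a number of operations per step polynomial in $N$ and $M$, such that for all $T\le T_{\max}$,*

$$\mathrm{regret}(T)\le c\Big(\frac{\log(2N)}{\nu Bp_{\mathrm f}^2(1-\gamma)^2}+\frac KN\,\frac{\log(e/\nu)}{\nu Bp_{\mathrm f}\Delta^2}\,T\Big).$$

Since $1/\nu\le M$, this is at most a constant times (1) for all parameter values, and the terms $T^{1-\alpha}$ and $\delta T$ are absent. The choice $B=\lfloor1/p_{\mathrm f}\rfloor$, which the model of [7] permits, improves both remaining terms by a further factor of order $1/p_{\mathrm f}$.

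# Supplementary Material

Throughout, let $G=\lceil\nu M\rceil$, so that $\nu M\le G\le2\nu M$.

## 5 Proof of Theorem 1

Call a labeling *pure* if any two users with the same label have the same type. We prove a more general statement, which also yields Theorem 3.

**Theorem 4.** *Let $1\le B\le1/p_{\mathrm f}$. Suppose some algorithm with cap $B$ runs for a fixed number $T_0\ge0$ of steps and outputs a set $\Sigma\subseteq[K]^N$ of fixed positive cardinality. Shortlist-CF then takes over at time $T_0+1$, with this $\Sigma$ and fresh randomness. Let $\mathcal E$ be the event that $\Sigma$ contains a pure labeling. For $T_0<T\le T_{\max}$,*

$$\mathrm{regret}(T)\le T_0+T\,\mathbb P[\mathcal E^c]+\frac c\nu\Big(B+\frac{\log|\Sigma|}{Np_{\mathrm f}\Delta^2}+\frac T{m_0}\Big).$$

To obtain Theorem 1, take $T_0=0$ and $\Sigma=[K]^N$. Then $\mathcal E$ always holds, $\log|\Sigma|=N\log K$, and $B\le\log(2K)/(p_{\mathrm f}\Delta^2)$.

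### 5.1 Proof of Theorem 4

Suppose first that $m=0$. Then either $m_0<1$, so that $T\le T/m_0$, or $\nu M<20$, so that $T\le16B$. In both cases the claim follows from $\mathrm{regret}(T)\le T$.

Now let $m\ge1$. For $t\le T_{\max}$, the definition of $M_t$ gives

$$20m\le\nu M_t,\qquad \frac t\beta\le\frac45\nu M_t,\qquad \nu M_t\le21m+\frac{5t}{2B}. \tag{5}$$

For each type, fix a set of exactly $G$ likable items, called its *core*. Let $\mathcal C_u$ be the core of user $u$. Define the two forecast errors

$$\phi_{ut}=\frac1m\sum_{i\in S_{ut}\setminus\mathcal L_u}x_{uti},\qquad \psi_{ut}=\frac1m\sum_{i\in S_{ut}\cap\mathcal C_u}(1-x_{uti}).$$

Write $\mathbb E'[X]=\mathbb E[X\mathbb 1_{\mathcal E}]$. Sums over $t$ run from $T_0+1$ to $T$. The next two lemmas are facts a) and b) of Section 4.

**Lemma 1 (From forecasts to recommendations).** *For every user $u$,*

$$\sum_t\mathbb E'\big[\mathbb 1\{i(u,t)\notin\mathcal L_u\}\big]\le\frac{20}\nu\Big(1+\frac{2T}m+\sum_t\mathbb E'[\psi_{ut}+\nu\phi_{ut}]\Big).$$

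**Lemma 2 (Few forecast errors).**

$$\sum_{u}\sum_t\mathbb E'[\psi_{ut}+\nu\phi_{ut}]\le\frac{36}{p_{\mathrm f}\Delta^2}\big(2\log|\Sigma|+4K\ell\nu M_T\big).$$

By (5) and $m\le m_0$, the bound of Lemma 2 divided by $N$ is at most

$$\frac{72\log|\Sigma|}{Np_{\mathrm f}\Delta^2}+3024B+\frac{360\,T}{m_0}.$$

Since $m\ge\frac12\min\{m_0,\nu M/20\}$ and $T\le\frac45\nu MB$, we also have $T/m\le2T/m_0+32B$. Average Lemma 1 over the users and insert these two bounds. The first $T_0$ steps and the event $\mathcal E^c$ contribute at most $T_0+T\,\mathbb P[\mathcal E^c]$. ∎

### 5.2 Proof of Lemma 1

**The pool contains many core items.** Let $\mathcal G_t$ be the event that, at the start of step $t$, at least $\nu M_t/10$ items of $\mathcal C_u\cap\mathcal P_t$ are available to $u$.

The variable $X=|\mathcal C_u\cap\mathcal P_t|$ is hypergeometric. Its mean lies in $[\nu M_t,2\nu M_t]$, and its variance is at most its mean.

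The number of items unavailable to $u$ is at most $U$, where $U=t$ if $B\le2$, and $U=t/B+\sum_{s<t}Z_{us}$ otherwise. Since $p_{\mathrm f}\le1/B$, both the mean and the variance of $U$ are at most $t/\beta\le\frac45\nu M_t$.

The variables $X$ and $U$ are independent. Hence $X-U$ has mean at least $\nu M_t/5$ and variance at most $3\nu M_t$. Chebyshev's inequality and (5) give

$$\mathbb P[\mathcal G_t^c]\le\frac{300}{\nu M_t}\le\frac{15}m. \tag{6}$$

**There are few vacancies.** Let $V_t\le m$ be the number of vacant slots of $u$ before the refill at time $t$. Let $I_t$ be the number of core items inserted by that refill.

On $\mathcal G_t$, each draw has at most $M_t$ candidates, of which at least $\nu M_t/10-m\ge\nu M_t/20$ are core items. The events $\mathcal E,\mathcal G_t$ and the number $V_t$ are determined before the refill. With (6), this gives

$$\mathbb E'[I_t]\ge\frac\nu{20}\mathbb E'[V_t\mathbb 1_{\mathcal G_t}]\ge\frac\nu{20}\big(\mathbb E'[V_t]-15\big).$$

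Each inserted core entry is eventually pruned, or becomes unavailable, or is still on the list at the end. At most one entry becomes unavailable per step. Therefore

$$\sum_t\mathbb E'[I_t]\le m\sum_t\mathbb E'[\psi_{ut}]+T+m.$$

Combining the last two displays yields

$$\frac1m\sum_t\mathbb E'[V_t]\le\frac{20}\nu\Big(1+\frac Tm+\sum_t\mathbb E'[\psi_{ut}]\Big)+\frac{15T}m. \tag{7}$$

**Bad slots are kept or vacated.** Call a slot bad if, after the refill, it is vacant or holds a non-likable item. A non-likable recommendation requires that a bad slot be chosen, and each slot is chosen with probability $1/m$. Every bad slot either survives pruning with its non-likable item or is counted in $V_{t+1}$. Thus

$$\mathbb E'\big[\mathbb 1\{i(u,t)\notin\mathcal L_u\}\big]\le\mathbb E'[\phi_{ut}]+\frac{\mathbb E'[V_{t+1}]}m.$$

Since $V_{T+1}\le m=V_{T_0+1}$, we have $\sum_tV_{t+1}\le\sum_tV_t$. Summing over $t$ and applying (7) proves the lemma. ∎

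### 5.3 Proof of Lemma 2

Within each time step, reveal the randomness in this order: all refills; the slot choice and then the response of user 1, of user 2, and so on; finally the pruning coins. This order is consistent with the algorithm, because no recommendation depends on a response from the same step. The set $S_{ut}$ and all forecasts $x_{uti}$ are then determined before the slot of $u$ is chosen.

**Lemma 3 (Drift of a response).** *Condition on everything revealed before $R_{ut}$, and suppose the chosen slot holds item $i$. Then $\mathbb E[Y_{ut}^2]\le p_{\mathrm f}$. Moreover, $\mathbb E[Y_{ut}]\ge p_{\mathrm f}\Delta/3$ if $i\in\mathcal L_u$, and $\mathbb E[Y_{ut}]\le-p_{\mathrm f}\Delta/3$ otherwise.*

**Upper bound on the weights.** Let $W^\pm=\sum_hw^\pm(h)$. Dropping indices, one update (4) multiplies $W^+$ by $1+\lambda(1-x)aY$ and $W^-$ by $1-\lambda xbY$. By (3), $(1-x)a=\nu xb$. Since $\log(1+z)\le z$, the quantity $\log W^++\nu\log W^-$ cannot increase. It starts at zero, so after step $T$,

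$$\log W^++\nu\log W^-\le0. \tag{8}$$

**Initial weight of the correct hypotheses.** On $\mathcal E$, let $\sigma^*$ be the lexicographically first pure labeling in $\Sigma$. Let $\mathcal C^{(k)}$ and $\mathcal L^{(k)}$ be the core and likable set of the users with label $k$; both are empty if the label is unused. These objects are independent of $\pi$. Define

$$\begin{aligned}\mathcal H^+&=\{h:\sigma=\sigma^*,\ A_k\cap\mathcal P_T=\mathcal C^{(k)}\cap\mathcal P_T\text{ for all }k\},\\ \mathcal H^-&=\{h:\sigma=\sigma^*,\ A_k\cap\mathcal P_T=\mathcal P_T\setminus\mathcal L^{(k)}\text{ for all }k\}.\end{aligned}$$

Using $-\log(1-\nu/2)\le\nu$, we obtain

$$\begin{aligned}-\log w_0^+(\mathcal H^+)&\le\log|\Sigma|+\sum_k\Big(|\mathcal C^{(k)}\cap\mathcal P_T|\log\frac2\nu+\nu M_T\Big),\\ -\log w_0^-(\mathcal H^-)&=\log|\Sigma|+KM_T\log2.\end{aligned}$$

The mean of $|\mathcal C^{(k)}\cap\mathcal P_T|$ over $\pi$ is at most $2\nu M_T$, and $\ell\ge\max\{1,\log(2/\nu)\}$. Hence

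$$\mathbb E'\big[-\log w_0^+(\mathcal H^+)-\nu\log w_0^-(\mathcal H^-)\big]\le2\log|\Sigma|+4K\ell\nu M_T. \tag{9}$$

**Growth of the correct hypotheses.** Up to time $T$, all shortlisted items lie in $\mathcal P_T$. The update for $(u,t)$ therefore multiplies the $w^+$-weight of every member of $\mathcal H^+$ by $1+\lambda y^+Y_{ut}$, and the $w^-$-weight of every member of $\mathcal H^-$ by $1-\lambda y^-Y_{ut}$. Here, with $i=i(u,t)$,

$$y^+=(1-x_{uti})\mathbb 1\{i\in\mathcal C_u\},\qquad y^-=x_{uti}\mathbb 1\{i\notin\mathcal L_u\}.$$

For a vacant slot set $y^\pm=Y_{ut}=0$.

We use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $y^\pm\in[0,1]$. Under the conditioning of Lemma 3,

$$\mathbb E\big[\log(1\pm\lambda y^\pm Y_{ut})\big]\ge y^\pm\Big(\frac{\lambda p_{\mathrm f}\Delta}3-\lambda^2p_{\mathrm f}\Big)=\frac{p_{\mathrm f}\Delta^2}{36}\,y^\pm.$$

The averages of $y^+$ and $y^-$ over the slot choice are $\psi_{ut}$ and $\phi_{ut}$. Since $W^\pm\ge w^\pm(\mathcal H^\pm)$, summing over all updates gives

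$$\mathbb E'[\log W^++\nu\log W^-]\ge\mathbb E'\big[\log w_0^+(\mathcal H^+)+\nu\log w_0^-(\mathcal H^-)\big]+\frac{p_{\mathrm f}\Delta^2}{36}\sum_{u,t}\mathbb E'[\psi_{ut}+\nu\phi_{ut}].$$

The lemma now follows from (8) and (9). ∎

#### 5.3.1 Proof of Lemma 3

Item $i$ has been shown to $u$ some number $j\le B-1\le1/p_{\mathrm f}-1$ of times, always without a rating. Hence $q=(1-p_{\mathrm f})^j\in[1/e,1]$.

As a function of the hidden ratings, the likelihood of the revealed history is proportional to a product over user–item pairs. The factor for $(u,i)$ equals $q$ if $H_{ui}=1$ and equals $1$ otherwise. By Bayes' rule, the conditional probability that $R_{ut}=1$ is $p_{\mathrm f}\,g(p_{ui})$, where

$$g(z)=\frac{qz}{qz+1-z},\qquad g'(z)=\frac q{(qz+1-z)^2}\ge\frac1e\quad\text{on }[0,1].$$

We have $Y_{ut}=R_{ut}-\theta$ with $\theta=p_{\mathrm f}\,g(1/2)$. The bounds on the mean therefore follow from $|p_{ui}-1/2|\ge\Delta$. Finally, $0\le\theta\le p_{\mathrm f}/2$ gives $\mathbb E[Y_{ut}^2]\le p_{\mathrm f}(1-2\theta)+\theta^2\le p_{\mathrm f}$. ∎

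## 6 Proof of Theorem 2

We work with extended feedback, and say that a hidden rating is *disclosed* when it is seen. Each of the following lemmas bounds the worst-case regret of every algorithm with cap $B$. Put $\xi=\nu\Delta^2K/\log M$.

**Lemma 4 (Finding a likable item).** *The regret is at least $c\min\{T,\ \min\{1,\nu K\}/(\nu p_{\mathrm f}\Delta^2)\}$.*

**Lemma 5 (Finding the type).** *There is a numerical constant $\xi_0\ge2$ such that, if $\xi\ge\xi_0$, the regret is at least $c\min\{T,\ \log(\xi)/(\nu p_{\mathrm f}\Delta^2)\}$.*

**Lemma 6 (Learning new items).** *The regret is at least $c\min\{T,\ KT/(\nu N)\}$. If $B<\infty$, it is also at least $c\min\{T,\ KT/(\nu NBp_{\mathrm f}\Delta^2)\}$.*

If $\xi\ge\xi_0$, then $\log(1+\xi)\le2\log\xi$. Otherwise $\log(1+\xi)\le\xi\le\xi_0\min\{1,\nu K\}$. Theorem 2 follows by taking the largest of the applicable bounds. ∎

We prove each lemma by averaging over a distribution on instances that does not depend on the algorithm. We may therefore assume that the algorithm is deterministic. Let $s=\lfloor M/G\rfloor$. Since $\nu\le1/4$,

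$$s\ge\lfloor1/(2\nu)\rfloor\ge\max\{2,\,1/(4\nu)\}.$$

**Divergence bound.** Call preferences *noisy* if $p_{ui}=1/2+\Delta$ on $\mathcal L_u$ and $p_{ui}=1/2-\Delta$ elsewhere. Set $r=(1+2\Delta)/(1-2\Delta)$, so that $r\le3$ and $r-1\le8\Delta$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the feedback up to a given time under two choices of noisy preferences. Let $n$ count the recommendations of user–item pairs on which the two choices differ. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le16p_{\mathrm f}\Delta^2\,\mathbb E_0[n]. \tag{10}$$

Indeed, in the chain rule only the first disclosure of such a pair contributes, and it contributes $2\Delta\log r\le16\Delta^2$. Each recommendation causes a disclosure with probability $p_{\mathrm f}$.

**Reduction to one user.** In Lemmas 4 and 5, preferences are noisy, and each user draws her likable set independently and uniformly from a fixed list of at most $K$ sets. Fix a user $u$. Condition on the sets, hidden ratings and variables $Z$ of all other users. By induction on time, the recommendations to $u$ become deterministic functions of her own past feedback, while her set remains uniform on the list. It therefore suffices to treat a single user. We write $\mathbb P_L$ for the law of her feedback when her likable set is $L$, and use $L=\emptyset$ as a reference.

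### 6.1 Proof of Lemma 4

Take $s'=\min\{K,s\}\ge2$ disjoint sets $L_1,\dots,L_{s'}$ of size $G$. Put $\tau=\min\{T,\,s'/(128p_{\mathrm f}\Delta^2)\}$. Since $s'\ge\min\{1,\nu K\}/(4\nu)$, it suffices to show that the regret is at least $\tau/8$.

The first recommendation is non-likable with probability at least $1/2$, which settles the case $\tau<1$. Otherwise let $t=\lfloor\tau\rfloor$, and let $n_k$ count the recommendations from $L_k$ in the first $t$ steps. Pinsker's inequality and (10) give

$$\mathbb E_{L_k}[n_k]\le\mathbb E_\emptyset[n_k]+t\sqrt{8p_{\mathrm f}\Delta^2\,\mathbb E_\emptyset[n_k]}.$$

Since $\sum_kn_k\le t$, concavity bounds the average over $k$ by $t/s'+t\sqrt{8p_{\mathrm f}\Delta^2t/s'}\le3t/4$. The regret is thus at least $t/4\ge\tau/8$. ∎

### 6.2 Proof of Lemma 5

Let $d=\lfloor\log(\xi)/(4608\nu\Delta^2)\rfloor$. Encode the disclosed ratings as $y\in\{-1,0,1\}^M$, where $1$ is a like, $-1$ a dislike, and $0$ undisclosed. Let $|y|$ be the number of nonzero entries. A feedback history $\omega$ with disclosures $y$ satisfies

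$$\mathbb P_L[\omega]=\mathbb P_\emptyset[\omega]\,\Lambda_y(L),\qquad\text{where }\Lambda_y(L)=\prod_{j\in L}r^{y_j}. \tag{11}$$

Split $[M]$ into $G$ blocks, each of size at least $s$. Let $Q$ be the law of a set containing one uniform item from each block, chosen independently. We claim that there are sets $L_1,\dots,L_K$ of size $G$ such that

$$\frac1K\sum_{k=1}^K\Lambda_y(L_k)\mathbb 1\{i\notin L_k\}\ge\frac1{20}\mathbb E_Q[\Lambda_y]\qquad\text{for all }i\text{ and all }|y|\le d. \tag{12}$$

**Proof of (12):** Fix $(y,i)$, and let $X=\Lambda_y(L)\mathbb 1\{i\notin L\}$ with $L\sim Q$. The block containing $i$ has another element, and every $r^{y_j}$ lies in $[1/3,3]$. By independence of the blocks,

$$\mathbb E[X]\ge\frac{1/3}{3+1/3}\,\mathbb E_Q[\Lambda_y]=\frac1{10}\mathbb E_Q[\Lambda_y].$$

Consider a block with $d'$ nonzero entries of $y$. Its factor in $\Lambda_y$ has mean at least $1/3$ and variance at most $(r-1)^2d'/s\le256\nu\Delta^2d'$. The ratio of its second moment to its squared mean is therefore at most $1+2304\nu\Delta^2d'$. Multiplying over the blocks gives

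$$\frac{\mathbb E[X^2]}{\mathbb E[X]^2}\le100\,\frac{\mathbb E_Q[\Lambda_y^2]}{\mathbb E_Q[\Lambda_y]^2}\le100\,e^{2304\nu\Delta^2d}\le100\sqrt\xi.$$

Draw $L_1,\dots,L_K$ independently from $Q$. For $z\ge0$ we have $e^{-z}\le1-z+z^2/2$. The Chernoff method then shows that the average of $K$ independent copies of $X\ge0$ falls below $\mathbb E[X]/2$ with probability at most

$$\exp\Big(-\frac{K\,\mathbb E[X]^2}{8\,\mathbb E[X^2]}\Big)\le\exp\Big(-\frac{\sqrt\xi\,\log M}{800\nu\Delta^2}\Big).$$

Since $M\ge4$, the number of pairs $(y,i)$ is at most

$$(2M+1)^dM\le M^{2(d+1)}\le\exp\Big(\frac{2(1+\log\xi)\log M}{\nu\Delta^2}\Big).$$

For a sufficiently large numerical $\xi_0$, the union bound proves the claim.

**The regret bound:** Use the list $L_1,\dots,L_K$. Fix $t$, and consider the histories $\omega$ before time $t$ with $|y|\le d$. Apply (12) to the item recommended after $\omega$, or to any item if none is available. Multiply by $\mathbb P_\emptyset[\omega]$ and sum over these histories. By (11),

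$$\mathbb P[i(u,t)\notin\mathcal L_u]\ge\frac1{20}\,\mathbb E_{L\sim Q}\,\mathbb P_L\big[|y|\le d\big].$$

Under every $L$, the mean of $|y|$ is at most $p_{\mathrm f}(t-1)$. By Markov's inequality, the right side is at least $1/40$ whenever $t-1\le(d+1)/(2p_{\mathrm f})$. The regret is therefore at least $\frac1{40}\min\{T,(d+1)/(2p_{\mathrm f})\}$. ∎

### 6.3 Proof of Lemma 6

Split the users into $K$ groups of size at most $2N/K$. Each group independently chooses a size, $G$ or $G+1$ with equal probability, and then a uniform likable set of that size.

Fix a group of $n$ users and condition on the sets of the other groups. Write $\mathbb E_S$ for expectation when this group has set $S$. Let $n_i$ count the recommendations of item $i$ to the group up to time $T$. Suppose that

$$\mathbb E_{S\cup\{i\}}[n_i]\le\Gamma\,\mathbb E_S[n_i]\qquad\text{whenever }|S|=G\text{ and }i\notin S. \tag{13}$$

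Let $F_G$ and $F_{G+1}$ be the group's expected numbers of non-likable recommendations, given the size of its set. Then

$$nT-F_{G+1}=\binom M{G+1}^{-1}\sum_{|S|=G}\sum_{i\notin S}\mathbb E_{S\cup\{i\}}[n_i]\le\frac{G+1}{M-G}\,\Gamma F_G\le6\nu\Gamma F_G,$$

where we used $G+1\le3\nu M$ and $G\le M/2$. Hence $(F_G+F_{G+1})/2\ge nT/(2\max\{1,6\nu\Gamma\})$. Summing over the groups shows that the average regret is at least

$$\frac T{2\max\{1,6\nu\Gamma\}}. \tag{14}$$

It remains to verify (13) for two choices of preferences.

**Preferences in $\{0,1\}$:** Couple the runs for $S$ and $S\cup\{i\}$ by using the same variables $Z$. They coincide until a member of the group discloses her rating of $i$. The probability $\varepsilon$ that this happens by time $T$ is therefore the same in both runs, and $\varepsilon\le p_{\mathrm f}\mathbb E_S[n_i]$.

Under $S\cup\{i\}$, the expected number of group members who rate $i$ equals $p_{\mathrm f}\mathbb E_{S\cup\{i\}}[n_i]$. This number is at most $n\varepsilon$. So (13) holds with $\Gamma=2N/K$, and (14) gives the first claim.

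**Noisy preferences with $B<\infty$:** Now $n_i\le nB$. Apply the triangle inequality in $\ell_2$, then the bound $\sum_\omega(\sqrt{\mathbb P_0[\omega]}-\sqrt{\mathbb P_1[\omega]})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$, and then (10):

$$\begin{aligned}\Big(\sqrt{\mathbb E_{S\cup\{i\}}[n_i]}-\sqrt{\mathbb E_S[n_i]}\Big)^2&\le\sum_\omega n_i(\omega)\Big(\sqrt{\mathbb P_{S\cup\{i\}}[\omega]}-\sqrt{\mathbb P_S[\omega]}\Big)^2\\&\le16nBp_{\mathrm f}\Delta^2\,\mathbb E_S[n_i].\end{aligned}$$

Thus (13) holds with $\Gamma=2+64NBp_{\mathrm f}\Delta^2/K$. Since $6\nu\Gamma\le3+384\nu NBp_{\mathrm f}\Delta^2/K$, the second claim follows from (14). ∎

## 7 Proof of Theorem 3

Set

$$J=\Big\lceil\frac{768\log(2N)}{\nu(Bp_{\mathrm f})^2(1-\gamma)^2}\Big\rceil,\qquad T_0=JB.$$

Both $T_0$ and $B/\nu$ are at most a constant times the first term of the claimed bound. We may therefore assume $T>T_0$. Since $T_{\max}\le MB$, this implies $J\le M$.

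**The algorithm:** Draw a uniformly random ordering of the items. For $T_0$ steps, recommend to each user the first item in this ordering that is available to her. By time $T_0$, each of the first $J$ items has been shown to each user until she rated it or saw it $B$ times.

For $u\ne v$, let $s_{uv}$ count the items among these $J$ that both users rated. Link each $u$ to the $\lceil N/(2K)\rceil-1$ other users with the largest $s_{uv}$. Every connected component has at least $N/(2K)$ users, so the components define a labeling $\hat\sigma\in[2K]^N$. Then run Shortlist-CF with $2K$ labels and $\Sigma=\{\hat\sigma\}$. By Example 1, all steps take polynomial time.

**The labeling is pure with high probability:** Let $\rho=1-(1-p_{\mathrm f})^B\ge Bp_{\mathrm f}/2$. Given the ordering, user $u$ rates each item $i$ among the first $J$ with probability $\rho p_{ui}$, independently across pairs $(u,i)$. Put $\mu_{uv}=J\rho^2\langle\mathbf p_u,\mathbf p_v\rangle/M$.

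By Maclaurin's inequality, the mean product of $J$ positive numbers sampled without replacement is at most the $J$th power of the population mean. Hence, for $u\ne v$ and real $z$,

$$\mathbb E[e^{zs_{uv}}]\le\Big(\frac1M\sum_i\big(1+\rho^2p_{ui}p_{vi}(e^z-1)\big)\Big)^J\le\exp\big(\mu_{uv}(e^z-1)\big).$$

Fix $u$ and let $\mu=\min_{v\in\mathcal T_u}\mu_{uv}$. Users of one type share at least $\nu M$ likable items, so $\mu\ge J\rho^2\nu/4$. By (2), $\mu_{uv}\le\gamma\mu$ for $v\notin\mathcal T_u$.

Consider the events

- $s_{uv}\le(1+\gamma)\mu/2$, for $v\in\mathcal T_u\setminus\{u\}$;
- $s_{uv}\ge(1+\gamma)\mu/2$, for $v\notin\mathcal T_u$.

Apply Markov's inequality with $z=-(1-\gamma)/4$ in the first case and $z=(1-\gamma)/4$ in the second, using $e^z-1\le z+z^2$ for $|z|\le1$. Each event has probability at most $\exp(-\mu(1-\gamma)^2/16)\le(2N)^{-3}$.

With probability at least $1-1/N$, none of these events occurs for any pair. Every user then ranks all other users of her own type above the rest. Since $|\mathcal T_u|\ge\lceil N/(2K)\rceil$, every link joins users of one type, and $\hat\sigma$ is pure.

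Theorem 4, applied with $2K$ labels, $|\Sigma|=1$ and $\mathbb P[\mathcal E^c]\le1/N$, now gives the claim. The additional term $T/N$ is absorbed by the second term of the bound. ∎
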